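# Exact Worst-Case Bias of the G-Formula for Add-On Regimes When Treatments Share an Unmeasured Cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** An add-on regime gives, or withholds, a second analgesic whenever opioids are given, and otherwise leaves the decision to the prescriber. Stoltenberg et al. (2025) identify its effect by a g-formula. Their exchangeability condition can fail if an unmeasured variable affects treatment at several times, and we determine how much of their result then survives. We assume that this variable acts only through treatment and changes the odds of treatment by a factor of at most $e^\gamma$.

For nonnegative outcomes, we find the exact worst-case factor by which the g-formula misses a regime mean. With an even number $K$ of decisions, all in the treatment period, it is $\cosh^2(K\gamma/4)$. No function of the observed law has a smaller worst-case factor. For outcomes in $[0,1]$, with at most $m$ forced decisions and at most $n$ unforced decisions after the first forced one, the worst-case bias of the add-on effect is exactly $\{\tanh(m\gamma/4)+\tanh((m-1)\gamma/4)\}D_n$. Here $D_n$ is a total variation constant of order $\min(1,\gamma\sqrt n)$. No estimator improves on this by more than a factor of two. Finally, for each observed law with positivity and a bounded outcome, we find the endpoints of the identified set up to $O(\gamma^3)$ as $\gamma\to0$.

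## 1. Introduction

Nonsteroidal anti-inflammatory drugs (NSAIDs) are often combined with opioids in the hope of lowering opioid consumption. Stoltenberg et al. (2025) formalize this opioid-sparing effect as a contrast between two *add-on regimes*. One adds an NSAID to every opioid treatment and the other withholds it. At opioid-free times, both keep the NSAID treatment that the patient would naturally receive.

This use of natural treatment values has a price. Suppose that an unmeasured trait, such as the physician's liking for NSAIDs, affects NSAID use at several times and affects nothing else directly. Effects of static regimes remain identified, but the g-formula for a regime that depends on natural values can fail (Richardson and Robins 2013; Young et al. 2014; Díaz et al. 2023). Stoltenberg et al. weaken the exchangeability condition of Richardson and Robins, and show in their Figure 2 that the weaker condition can still be violated in this way. Ortega et al. (2021) call the same mechanism self-delusion: an imposed action is mistaken for evidence about a hidden trait.

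We ask how large the resulting error can be, and whether another method could avoid it. We bound the influence of the trait on each decision by an odds ratio $\Gamma=e^\gamma$, following Rosenbaum (2002), and obtain three results.

1. For nonnegative outcomes, we give the exact worst-case relative error of the g-formula for every treatment period and length of follow-up. On this scale the g-formula is exactly minimax among functions of the observed law.
2. For outcomes in $[0,1]$, we give the exact worst-case bias of the add-on effect in terms of bounds on the numbers of forced and unforced decisions. We also give a lower bound, within a factor of two, for every estimator.
3. For each observed law with positivity and a bounded outcome, we determine whether the effect is identified, and find its sharp bounds to leading order in $\gamma$. At a fixed horizon the error is of order at most $\gamma^2$, whereas ordinary confounding can cause an error of order $\gamma$.

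Existing longitudinal sensitivity analyses, such as Tan (2023), Shen et al. (2026) and Alvarez and Ferrando (2026), address confounding of treatment with outcomes or covariates, which is absent here. Laurendeau et al. (2026) propose new study designs for regimes that use natural values. To our knowledge, the size of the error caused by confounding among treatments alone has not been determined.

Our proofs use the Hilbert projective metric (Birkhoff 1957). The closest mathematical precedents concern a single step. They are the sharp contraction and total variation inequalities of Cohen and Fausti (2023), and the point-treatment bounding factor of Lee (2011), whose algebraic form reappears in (3); see also Ding and VanderWeele (2016). The constant $D_n$ comes from the work of Dong et al. (2020) on differential privacy. What we add is that forced and unforced decisions can alternate in any way, in response to earlier treatments and outcomes, at no cost in the constants. We also find the constant for the contrast, and construct observationally equivalent models that give the lower bounds.

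Sections 2 and 3 fix the notation and the estimands. Section 4 states the results for add-on regimes, and Section 5 extends the upper bounds to other regimes. Section 6 evaluates the bounds for the design used by Stoltenberg et al. The proofs are in Appendices A–C.

## 2. Observed Data

At time $t\in\{0,\dots,K\}$, where $K\ge2$, we record $X_t=(L_t,Y_t)$, consisting of covariates and the opioid dose $Y_t\geq0$. For $t<K$ this is followed by the NSAID indicator $A_t\in\{0,1\}$. Write
$$H_t=(X_0,A_0,\dots,A_{t-1},X_t)$$
for the history before treatment. All variables take values in standard Borel spaces. We omit time subscripts from functions of a history.

The observed law is determined by the law of $X_0$, the propensities $p(a\mid h)=P(A_t=a\mid H_t=h)$, and the conditional laws $f(\cdot\mid h,a)$ of $X_{t+1}$.

The outcome is a function $R=r(H_K)$. The main examples are the dose $Y_k$ at a given time and the total dose $\sum_{k=1}^KY_k$.

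## 3. Defining the Add-On Effect and Its Bias

Let $\{0,\dots,\kappa\}$, with $\kappa\le K-1$, be the treatment period.

**Definition 1 (Add-on regime; Stoltenberg et al. 2025).** A time $t<K$ is *triggered* if $t\le\kappa$ and $Y_t>0$, and *free* otherwise. The add-on-$j$ regime $g_j$ assigns treatment $j$ at triggered times and the natural treatment value at free times.

Let $\theta_j$ be the mean of $R$ under $g_j$. The add-on effect is $\theta=\theta_1-\theta_0$.

Now simulate a trajectory from the observed law of $X_0$ and the kernels $f$. Set treatment to $j$ at triggered times, and draw it from $p(\cdot\mid H_t)$ at free times. Call the resulting law $Q_j$, and put
$$\psi_j=E_{Q_j}[R],\qquad \psi=\psi_1-\psi_0.$$
For $R=Y_k$, the quantity $\psi_j$ is the g-formula of Stoltenberg et al., which also equals their inverse probability weighted formula. We study the discrepancy between $\psi_j$ and $\theta_j$.

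## 4. Bounding Effects of Add-On Regimes

### 4.1 Assumptions

**Assumption 1 (A common cause of treatments only).** There is an unmeasured variable $U$, possibly dependent on $X_0$, with the following properties. Given $U$ and the past, the natural treatment at time $t$ has law $\pi(\cdot\mid H_t,U)$. Given $U$, the past and the treatment $a$ actually received, $X_{t+1}$ has law $f(\cdot\mid H_t,a)$. The same kernels operate with and without intervention, with $H_t$ recording the treatments received.

This is the causal model of Figure 2(i) in Stoltenberg et al., extended to covariates and any number of time points. The variable $U$ may be a whole trajectory of preferences, and earlier treatments may influence later ones.

**Assumption 2 (Bounded influence).** We have $\pi>0$ and, for a given $\Gamma=e^\gamma>1$,
$$\pi(a\mid h,u)\,\pi(a'\mid h,u')\le\Gamma\,\pi(a\mid h,u')\,\pi(a'\mid h,u)\qquad\text{for all }a,a',h,u,u'.\tag{1}$$

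Thus two patients with the same recorded history have treatment odds that differ by a factor of at most $\Gamma$. Summing (1) over $a'$ gives
$$\pi(a\mid h,u)\le\Gamma\,\pi(a\mid h,u').\tag{2}$$
By a *model* we mean a data-generating mechanism satisfying Assumptions 1 and 2. The next assumption is needed only for Theorem 2.

**Assumption 3 (Numbers of decisions).** For given integers $m,n\geq1$, almost every observed trajectory has at most $m$ triggered times, and at most $n$ free times after its first triggered time.

This always holds with $m=\kappa+1$ and $n=K-1$. It places no restriction on the order of the two kinds of time.

### 4.2 Worst-Case Results

Define
$$\tau_m=\tanh\frac{m\gamma}4,\qquad B_{m,n}=\left(\frac{1+\Gamma^{(m+n)/2}}{\Gamma^{m/2}+\Gamma^{n/2}}\right)^2=\frac{\cosh^2\{(m+n)\gamma/4\}}{\cosh^2\{(m-n)\gamma/4\}}.\tag{3}$$

**Theorem 1 (Ratio scale).** *Let $m_*=\min\{\kappa+1,\lfloor K/2\rfloor\}$ and $B=B_{m_*,K-m_*}$.*

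*(a) Under Assumptions 1 and 2, every outcome $R\ge0$ satisfies*
$$B^{-1}\psi_j\le\theta_j\le B\,\psi_j,\qquad j=0,1.$$

*(b) Let $R$ be $Y_K$ or the total dose, and let $c,\delta>0$. There is a single observed law with $\psi_1/\psi_0=c$ and the following property. For each choice of signs $s_0,s_1\in\{-1,1\}$, some model generating this law satisfies*
$$|\theta_j/\psi_j-B^{s_j}|<\delta,\qquad j=0,1.$$

By (a), the g-formula misses the ratio $\theta_1/\theta_0$ by a factor of at most $B^2$. By (b), the same data can be compatible with both extremes, so no function of the observed law can guarantee a smaller factor. In particular, $\psi_1/\psi_0<B^{-2}$ certifies an opioid-sparing effect, and no larger threshold does. When $K$ is even and $\kappa=K-1$, we have $B=\cosh^2(K\gamma/4)$.

The difference scale requires one more constant. Call two positive laws $P_0,P_1$ on $\{0,1\}^n$ *admissible* if, after each prefix, their conditional odds for the next coordinate differ by a factor of at most $\Gamma$. Let
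$$D_n=\sup\{P_1(\mathcal E)-P_0(\mathcal E):\ (P_0,P_1)\text{ admissible},\ \mathcal E\subseteq\{0,1\}^n\}.$$
This measures how well $n$ decisions can distinguish two prescribers. It is given by the recursion (9) in Appendix A, and $D_1=\tau_1$.

Let $d_n$ be the total variation distance between the binomial laws with $n$ trials and success probabilities $\operatorname{expit}(\pm\gamma/2)$, where $\operatorname{expit}z=1/(1+e^{-z})$. Appendix A shows that
$$\tfrac18\min(1,\gamma\sqrt n)\le d_n\le D_n\le\sqrt{1-(1-\tau_1^2)^n}\le\min(1,\gamma\sqrt n/4).\tag{4}$$

**Theorem 2 (Difference scale).**

*(a) Under Assumptions 1–3, every outcome $R\in[0,1]$ satisfies*
$$|\theta_j-\psi_j|\le\tau_mD_n,\qquad|\theta-\psi|\le(\tau_m+\tau_{m-1})D_n.\tag{5}$$

*For (b) and (c), take $K=m+n$ and $\kappa\ge m-1$, and consider the models satisfying Assumption 3 with a binary outcome $R=Y_K$.*

*(b) Each bound in (5) is the supremum of its left-hand side. Moreover, $\theta$ and $-\psi$ can simultaneously be arbitrarily close to $(\tau_m+\tau_{m-1})D_n/2$.*

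*(c) Every estimator $\hat\theta$, based on any number of independent observed trajectories, satisfies*
$$\sup E|\hat\theta-\theta|\ \ge\ \tfrac12(\tau_{2m}+\tau_{2m-2})D_n\ \ge\ \frac{(\tau_m+\tau_{m-1})D_n}{1+\tau_m^2}.$$
*This remains true if the estimator also uses trials that assign every treatment and do not record natural values.*

The two factors in (5) have different sources. The g-formula reads each forced treatment as evidence about $U$, and $\tau_m$ bounds the resulting distortion. The distortion can reach the outcome only through later free decisions, and $D_n$ bounds how much of it they transmit.

The term $\tau_{m-1}$ appears because, at the first triggered time, the natural treatment agrees with one of the two regimes. By (4), the bias of the effect is at most $(2m-1)\sqrt n\,\gamma^2/16$.

**Corollary 2.1 (Long follow-up).** *Let $\kappa=K-1$, and consider all models and all outcomes in $[0,1]$. The worst-case bias of $\psi$, and the smallest worst-case error of any function of the observed law, are both within universal constant factors of*
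$$\min(1,K\gamma)\,\min(1,\sqrt K\gamma).$$
*In particular, they tend to zero if and only if $K\gamma^2\to0$.*

The extremal models in Theorems 1 and 2 use propensities that tend to zero. The following example comes within a constant factor of (5) without doing so.

**Example 1 (A spurious opioid-sparing effect).** Let $U=\pm1$ be a fair coin. Given $U$, let the natural treatments be independent with success probability $\operatorname{expit}(U\gamma/2)$. Opioids are given at the first $m$ times and not at the next $n$, where $n$ is odd, $K=m+n$ and $\kappa=K-1$. Let $R=Y_K$ indicate that NSAIDs were taken at fewer than half of those $n$ times.

The forced treatments affect nothing, so $\theta=0$. However, the conditional probability of $U=1$ is $\operatorname{expit}(m\gamma/2)$ after $m$ observed ones, and $\operatorname{expit}(-m\gamma/2)$ after $m$ observed zeros. Hence
$$\psi=-\tau_md_n.$$
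With prescribing probabilities $0.45$ and $0.55$, $m=10$ and $n=11$, the g-formula reports a reduction in opioid use of about 20 percentage points.

If $U$ could act on the outcome directly, taking $Y_K=1\{U=-1\}$ would give a bias of $\tau_m$, which is of first order in $\gamma$.

### 4.3 Results for a Given Observed Law

Let $G_j(h,a)$ be the mean of $R$ when the simulation defining $Q_j$ is started after history $h$ and treatment $a$. Put
$$\Delta_j(h)=G_j(h,1)-G_j(h,0),\qquad N_{j,t}=\sum_{s<t,\ s\text{ triggered}}p(1-j\mid H_s).$$
Thus $\Delta_j$ is the g-formula effect of one NSAID treatment, and $N_{j,t}$ accumulates the probabilities of having overruled the prescriber. Define the observed-data functional
$$S=\sum_{j=0}^1E_{Q_j}\Big[\sum_{t\text{ free}}N_{j,t}\;p(0\mid H_t)\,p(1\mid H_t)\;|\Delta_j(H_t)|\Big].$$

**Theorem 3 (Identified set).** *Let $R$ be bounded, and fix an observed law with $0<p(1\mid h)<1$. Let $\theta^+$ and $\theta^-$ be the supremum and infimum of $\theta$ over all models generating this law. Then both $\theta^+-\psi$ and $\psi-\theta^-$ lie in*
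$$\left[\Gamma^{-2K}\,\frac{\gamma^2S}4,\ \ \Gamma^{2K}\,\frac{\gamma^2S}4\right].$$
*Consequently, $\theta^\pm=\psi\pm\gamma^2S/4+O(\gamma^3)$ as $\gamma\to0$. For every $\Gamma>1$, the effect is point identified if and only if $S=0$.*

The condition $S=0$ says that, for both $j$, the effect $\Delta_j$ vanishes $Q_j$-almost surely at every free time following a triggered time. Outside this case, allowing even an arbitrarily weak common cause destroys point identification.

## 5. Other Regimes That Depend on Natural Values

Let treatment take values in any finite set, and keep Assumptions 1 and 2 as written. Consider a measurable regime $g$ that assigns $g(h,a)$ when the history is $h$ and the natural value is $a$. This includes threshold interventions and modified treatment policies (Young et al. 2014; Díaz et al. 2023).

An *override* occurs when $g(h,a)\ne a$. A time is *free* when $g(h,\cdot)$ is not constant, which agrees with Definition 1. Let $\theta^g$ be the mean outcome under $g$. Let $\psi^g$ be the extended g-formula, obtained by drawing the natural values from $p(\cdot\mid h)$ instead of $\pi(\cdot\mid h,U)$.

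**Theorem 4 (General regimes).** *Suppose that Assumptions 1 and 2 hold. Suppose also that, almost surely under $g$, there are at most $m$ overrides and at most $n$ free times after the first override. If $R\ge0$, then*
$$B_{m,n}^{-1}\,\psi^g\le\theta^g\le B_{m,n}\,\psi^g.$$
*If $R\in[0,1]$, then*
$$|\theta^g-\psi^g|\le\tau_mD_n\,P\{g(H_t,A_t)\ne A_t\text{ for some }t\},$$
*where the probability is under the observed law.*

The constructions in Appendix B show that, for $m,n\ge1$, neither constant can be reduced, even for add-on regimes.

## 6. Application: The Design of the Norwegian Trauma Study

Stoltenberg et al. use monthly data with $K=21$, and treatment periods with $\kappa=1$ and $\kappa=20$. Table 1 evaluates our bounds for these designs. It does not use the registry data, to which we have no access.

**Table 1.** Exact worst-case factor $B^2$ for the ratio of mean total doses, and the upper bound from (4) and (5) on the bias of a risk difference ($m=2$, $n=20$). Values are rounded.

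| $\Gamma$ | $B^2$, $\kappa=1$ | $B^2$, $\kappa=20$ | Risk difference, $\kappa=1$ |
|---|---|---|---|
| 1.05 | 1.05 | 1.14 | 0.002 |
| 1.10 | 1.18 | 1.62 | 0.008 |
| 1.25 | 2.01 | 9.72 | 0.041 |

The long treatment period is much more exposed in the worst case. These figures do not show that the published estimates are biased. Their sensitivity to a weak common cause is governed by $S$, which can be computed from the models already fitted for the g-formula.

## 7. Discussion

The identification result of Stoltenberg et al. extends to common causes of treatment as an approximation, with an error of second order in their strength. Without further assumptions, that approximation cannot be improved in the worst case on the ratio scale. On the difference scale it can be improved by at most a factor of $1+\tau_m^2<2$.

We have not found the exact minimax constant on the difference scale. When only $K$ is specified, Corollary 2.1 gives the order of the bias on that scale but not its constant. Theorem 3 locates the identified set accurately only when $K\gamma$ is small. Finally, all our upper bounds concern population quantities, so sampling error must be added to them.

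## Appendix A. Upper Bounds

### A.1 A cross-ratio lemma

Call $v,w\in[\alpha,\beta]$ *$k$-close in $[\alpha,\beta]$* if
$$(w-\alpha)(\beta-v)\le\Gamma^k(v-\alpha)(\beta-w),\tag{6}$$
and the same inequality holds with $v$ and $w$ exchanged. Equivalently, either $v=w$, or both are interior points and the logits of their relative positions in the interval differ by at most $k\gamma$. We write $\nu\phi=\int\phi\,d\nu$.

**Lemma 1.**

*(i) If $v,w$ are $k$-close and $w,z$ are $l$-close in the same interval, then $v,z$ are $(k+l)$-close in it.*

*(ii) Being $k$-close is preserved by averaging bounded quadruples $(\alpha,v,w,\beta)$, and by enlarging the interval.*

*(iii) Let $\nu,\nu'$ be probability measures whose density $\rho=d\nu'/d\nu$ satisfies $0<\rho(u)\le\Gamma\rho(u')$ for all $u,u'$. If $\alpha\le\phi\le\beta$, then $\nu\phi$ and $\nu'\phi$ are $1$-close in $[\alpha,\beta]$.*

*(iv) If $v,w$ are $k$-close in $[\alpha,\beta]$, then $|w-v|\le\tau_k(\beta-\alpha)$. If also $0\le\alpha\le\beta\le\Gamma^l\alpha$, then $w\le B_{k,l}\,v$.*

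*Proof.* Part (i) follows from the description by logits.

For (ii), put $\Lambda=\Gamma^k$, $x=v-\alpha$ and $y=\beta-v$. With the convention $0/0=0$, inequality (6) is equivalent to
$$w-v\le\frac{(\Lambda-1)xy}{\Lambda x+y}=(\Lambda-1)\min_{0\le c\le1}\{c^2x+(1-c)^2y/\Lambda\}.$$
This is a family of linear inequalities in $(\alpha,v,w,\beta)$, so it is preserved by averaging. The right-hand side is nondecreasing in $x$ and $y$, so it is also preserved by enlarging the interval. The exchanged inequality is treated in the same way.

For (iii), multiply $\rho(u)\le\Gamma\rho(u')$ by $\{\phi(u)-\alpha\}\{\beta-\phi(u')\}$ and integrate against $\nu\otimes\nu$. This gives (6) with $v=\nu\phi$ and $w=\nu'\phi$. Starting from $\rho(u')\le\Gamma\rho(u)$ gives the exchanged inequality.

For (iv), the function $z\mapsto\operatorname{expit}(z+k\gamma)-\operatorname{expit}z$ has maximum $\tau_k$, attained at $z=-k\gamma/2$. This proves the first claim.

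For the second claim we may assume $v\ne w$, so that $\alpha>0$. Enlarge the interval to $[\alpha,M\alpha]$, where $M=\Gamma^l$, and put $q=(w-\alpha)/(M\alpha-w)$. Then $w=\alpha(1+qM)/(1+q)$, and (6) gives $v\ge\alpha(\Lambda+qM)/(\Lambda+q)$. Hence
$$\frac wv\le\frac{\zeta+1+\Lambda M}{\zeta+\Lambda+M},\qquad\text{where }\zeta=\Lambda/q+qM\ge2\sqrt{\Lambda M}.$$
Since $1+\Lambda M\ge\Lambda+M$, the fraction is nonincreasing in $\zeta$. At $\zeta=2\sqrt{\Lambda M}$ it equals $B_{k,l}$. ∎

### A.2 Comparing the two recursions

Fix a regime $g$ as in Section 5 and a bounded outcome. A *node* is either a history $h$, or a pair $(h,a)$ in which $a$ is the treatment received. We define functions $T(\cdot\,;u)$, $G$, $V^-$ and $V^+$ on nodes by backward recursion.

At a terminal history, each equals $r(h)$. At $(h,a)$, each is the average of its values at $(h,a,x)$ over $x\sim f(\cdot\mid h,a)$. At a nonterminal history, writing $a^+=g(h,a)$, we set
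$$T(h;u)=\sum_a\pi(a\mid h,u)\,T(h,a^+;u),\qquad G(h)=\sum_ap(a\mid h)\,G(h,a^+),$$
$$V^+(h)=\sup_u\sum_a\pi(a\mid h,u)\,V^+(h,a^+),\qquad V^-(h)=\inf_u\sum_a\pi(a\mid h,u)\,V^-(h,a^+).$$
The functions $V^\pm$ are semianalytic, so their averages exist (Bertsekas and Shreve 1978, Section 7.7).

Here $T$ is the true remaining mean given $U=u$, and $G$ is its g-formula counterpart. Let $I=[V^-,V^+]$. By induction, $T(\cdot\,;u)\in I$ at every node and for every $u$.

Let $\nu_h$ be the observational law of $U$ given $h$. Assumption 1 and Bayes' rule give
$$p(a\mid h)=\int\pi(a\mid h,u)\,\nu_h(du),\qquad\nu_{h,a}(du)=\frac{\pi(a\mid h,u)}{p(a\mid h)}\,\nu_h(du),\qquad\nu_{h,a,x}=\nu_{h,a}.\tag{7}$$
It follows that
$$\nu_hT(h)=\sum_ap(a\mid h)\;\nu_{h,a}T(h,a^+).\tag{8}$$
Also, $\theta^g=E[\nu_{H_0}T(H_0)]$ and $\psi^g=E[G(H_0)]$.

We say that at most $k$ overrides, or free times, *remain* at a node if this holds almost surely when $g$ is run from that node. Since $\pi>0$, the property does not depend on $u$.

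**Lemma 2.** *If at most $k$ overrides remain at a node $e$, then $G(e)$ and $\nu_eT(e)$ are $k$-close in $I(e)$. If $e=(h,b)$, then also $G(e)$ and $\nu_{h,a}T(e)$ are $(k+1)$-close in $I(e)$ for every treatment $a$.*

*Proof.* At any node $(h,b)$, the second claim follows from the first. Indeed, the density of $\nu_{h,a}$ with respect to $\nu_{h,b}$ is proportional to $\pi(a\mid h,u)/\pi(b\mid h,u)$. By (1), it varies by a factor of at most $\Gamma$, so Lemma 1(iii) and (i) apply.

We prove the first claim by backward induction. At a terminal node the two numbers are equal. At a node $(h,b)$, the law of $U$ is unchanged by the next covariate, by (7). All four quantities are therefore averages of their values at the next nodes, and Lemma 1(ii) applies.

Now consider a nonterminal history $h$ and a natural value $a$.

- If $a^+=a$, at most $k$ overrides remain at $(h,a^+)$, and we apply the first claim there.
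- If $a^+\ne a$, at most $k-1$ overrides remain at $(h,a^+)$, and we apply the second claim there.

In both cases, $G(h,a^+)$ and $\nu_{h,a}T(h,a^+)$ are $k$-close in $I(h,a^+)$. Average over $a$ with weights $p(a\mid h)$. By (8), the two numbers become $G(h)$ and $\nu_hT(h)$. Since $p(\cdot\mid h)$ is a mixture of the laws $\pi(\cdot\mid h,u)$, the averaged interval is contained in $I(h)$. Lemma 1(ii) completes the induction. ∎

### A.3 The size of the interval

For $x,y\ge0$, define
$$F_l(x,y)=\sup\sum_{z\in\{0,1\}^l}\{xP_1(z)-yP_0(z)\}_+,$$
where the supremum is over admissible pairs. Then $D_l=F_l(1,1)$. Each $F_l$ is convex and positively homogeneous, and $F_l(x,y)\ge F_0(x,y)=(x-y)_+$. Splitting on the first coordinate gives
$$F_l(x,y)=\sup_{q,q'}\big[F_{l-1}(xq,yq')+F_{l-1}\big(x(1-q),y(1-q')\big)\big],\tag{9}$$
where $q,q'\in(0,1)$ have logits differing by at most $\gamma$. This recursion, and the reduction to two points in the next proof, follow Dong et al. (2020).

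**Lemma 3.** *Suppose that at most $l$ free times remain at a node. If $R\ge0$, then $V^+\le\Gamma^lV^-$ there. If $R\in[0,1]$, then $V^+-V^-\le D_l$ there.*

*Proof.* The first claim follows by backward induction. A free time costs a factor of at most $\Gamma$, by (2), and the other steps cost nothing.

For the second, we show by backward induction that $xV^+-yV^-\le F_l(x,y)$ for all $x,y\ge0$. At a terminal node, $(x-y)r(h)\le(x-y)_+\leq F_l(x,y)$. Averaging over covariates preserves the inequality, and so does a step at which $g(h,\cdot)$ is constant.

At a free history, fix $u,u'$, and write $\pi_a=\pi(a\mid h,u)$, $\pi'_a=\pi(a\mid h,u')$ and $\rho_a=\pi_a/\pi'_a$. By induction and homogeneity,
$$\sum_a\{x\pi_aV^+(h,a^+)-y\pi'_aV^-(h,a^+)\}\le\sum_a\pi'_aF_{l-1}(x\rho_a,y).$$
Under $\pi'$, the ratio $\rho$ has mean one. By (1), its extreme values satisfy $\rho_{\max}\le\Gamma\rho_{\min}$. Choose $q'\in(0,1)$ with $q'\rho_{\max}+(1-q')\rho_{\min}=1$. By convexity, the last sum is at most
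$$q'F_{l-1}(x\rho_{\max},y)+(1-q')F_{l-1}(x\rho_{\min},y).$$
This is the expression in (9) with $q=q'\rho_{\max}$, for which the odds ratio is $\rho_{\max}/\rho_{\min}$. It is therefore at most $F_l(x,y)$. Taking the supremum over $u,u'$ completes the induction. ∎

### A.4 Proofs of the upper bounds

*Proof of Theorem 4.* By monotone convergence, we may assume that $R$ is bounded. In the observed data, let $\sigma$ be the first time with $g(H_\sigma,A_\sigma)\ne A_\sigma$, and put $\sigma=K$ if there is none. On $\{\sigma<K\}$, let $e=(H_\sigma,g(H_\sigma,A_\sigma))$. Unrolling (8) and the recursion for $G$ up to time $\sigma$ gives
$$\theta^g=E[R;\sigma=K]+E[\nu_{H_\sigma,A_\sigma}T(e);\sigma<K],$$
$$\psi^g=E[R;\sigma=K]+E[G(e);\sigma<K].$$
Almost surely, at most $m-1$ overrides and $n$ free times remain at $e$. By Lemma 2, the two integrands on $\{\sigma<K\}$ are $m$-close in $I(e)$. Lemma 3 and Lemma 1(iv) bound their ratio by $B_{m,n}$ in both directions. When $R\in[0,1]$, they also bound their difference by $\tau_mD_n$. Taking expectations proves both claims. ∎

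*Proof of Theorem 1(a).* For $\mathcal T\subseteq\{0,\dots,\kappa\}$, let $R_{\mathcal T}$ equal $R$ if the set of triggered times is exactly $\mathcal T$, and zero otherwise. Let $g_{j,\mathcal T}$ assign $j$ at the times in $\mathcal T$ and the natural value at all other times.

Along every trajectory with $R_{\mathcal T}\neq0$, the regimes $g_j$ and $g_{j,\mathcal T}$ apply the same rule at each time. They therefore give $R_{\mathcal T}$ the same true mean and the same g-formula mean. By Theorem 4, these two means differ by a factor of at most
$$B_{|\mathcal T|,K-|\mathcal T|}=\frac{\cosh^2(K\gamma/4)}{\cosh^2\{(K-2|\mathcal T|)\gamma/4\}}\le B.$$
Summing over $\mathcal T$ proves the claim. ∎

*Proof of Theorem 2(a).* Since $\pi>0$, the law of the trajectory under either regime is absolutely continuous with respect to the observed law. Assumption 3 therefore also holds under each regime. Overrides occur only at triggered times, so the first inequality follows from Theorem 4.

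For the second, let $\sigma$ now be the first triggered time in the observed data, with $\sigma=K$ if there is none. Neither regime intervenes before $\sigma$. Indexing the recursions by $j$, we obtain
$$\theta_j-\psi_j=E[\nu_{H_\sigma,A_\sigma}T_j(H_\sigma,j)-G_j(H_\sigma,j);\ \sigma<K].$$
At most $m-1$ overrides and $n$ free times remain at $(H_\sigma,j)$. By Lemma 2, the two terms in the integrand are $(m-1)$-close for $j=A_\sigma$, and $m$-close for $j=1-A_\sigma$. By Lemmas 1(iv) and 3, the absolute values of the integrands for $j=0$ and $j=1$ sum to at most $(\tau_{m-1}+\tau_m)D_n$. ∎

*Proof of (4).* Two Bernoulli laws with logits $z,z'$ have Hellinger affinity
$$\left[1+\frac{\sinh^2\{(z-z')/4\}}{\cosh^2\{(z+z')/4\}}\right]^{-1/2}.$$
If $|z-z'|\le\gamma$, this is at least $1/\cosh(\gamma/4)=(1-\tau_1^2)^{1/2}$. By induction, an admissible pair has affinity $\mathcal H=\sum_z\sqrt{P_0(z)P_1(z)}\ge(1-\tau_1^2)^{n/2}$. By the Cauchy–Schwarz inequality, its total variation distance is at most $\sqrt{1-\mathcal H^2}$. The last inequality in (4) follows from Bernoulli's inequality and $\tau_1\le\gamma/4$.

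The two product laws underlying $d_n$ are admissible, so $d_n\le D_n$. Let $Z_n$ be a sum of $n$ independent fair signs. Hölder's inequality and $EZ_n^4\le3n^2$ give $E|Z_n|\ge\sqrt{n/3}$. Hence
$$d_n=\frac{E|\sinh(\gamma Z_n/4)|}{\cosh^n(\gamma/4)}\ge\frac\gamma4\sqrt{\frac n3}\;e^{-n\gamma^2/32}.$$
This is at least $\gamma\sqrt n/8$ when $\gamma\sqrt n\le1$. Finally, $d_n=P(J>n/2)-P(J<n/2)$ for $J\sim\operatorname{Bin}(n,\operatorname{expit}(\gamma/2))$. Thus $d_n$ increases with $\gamma$, which covers the remaining case. ∎

## Appendix B. Extremal Models

### B.1 Adding a hidden cause to a given observed law

**Lemma 4.** *Fix an observed law with $0<p(1\mid h)<1$, and measurable functions $i(h)\in\{0,1\}$ and $\lambda(h)\in[-\gamma,\gamma]$. Let $U=(U_0,U_1)$ consist of independent nondegenerate bits, independent of $X_0$. There is a model generating the observed law in which treatment at $h$ depends on $U$ only through $U_{i(h)}$, with log odds ratio $\lambda(h)$.*

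*In this model, observing treatment $a$ at $h$ changes the log odds of $U_{i(h)}=1$ by at most $\gamma$ in absolute value. As $p(a\mid h)\to0$, the change is $(2a-1)\lambda(h)+o(1)$, uniformly in the prior.*

*Proof.* Proceed forward in time. The bits remain independent given the history, because each likelihood factor involves only one of them. Let $w$ be the conditional probability of $U_{i(h)}=1$. The equation
$$(1-w)\operatorname{expit}z+w\operatorname{expit}\{z+\lambda(h)\}=p(1\mid h)$$
has a unique solution $z$, which is continuous in $w$, $\lambda(h)$ and $p(1\mid h)$. Put $\pi(1\mid h,u)=\operatorname{expit}\{z+\lambda(h)u_{i(h)}\}$ and keep the kernels $f$. This gives the required model.

Write $\pi_b(a)$ for the probability of treatment $a$ when the active bit equals $b$. The change in log odds is
$$\log\frac{\pi_1(a)}{\pi_0(a)}=(2a-1)\lambda(h)+\log\frac{1-\pi_1(a)}{1-\pi_0(a)}.$$
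By (2), it is at most $\gamma$ in absolute value, and $\pi_b(a)\le\Gamma p(a\mid h)$. The last term therefore tends to zero uniformly. ∎

In both constructions below, $K=m+n$ and $\kappa\ge m-1$. We set $Y_t=1$ for $t<m$ and $Y_t=0$ for $m\le t<K$. Thus the first $m$ times are triggered and the next $n$ are free.

### B.2 Proof of Theorem 1(b)

The construction works for any $m,n\ge1$, and the theorem is the case $m=m_*$. Put $\Lambda=\Gamma^m$ and $M=\Gamma^n$, and first take $R=Y_K$.

Let $L_0$ be a fair bit. In the stratum $L_0=j$, let the observed treatments be independent with $P(A_t=j)=\varepsilon$, and put
$$Y_K=c_j\,1\{A_0=\dots=A_{K-1}=j\},\qquad c_j>0.$$
Only stratum $j$ contributes to the mean under $g_j$, and $\psi_j=c_j\varepsilon^n/2$. This observed law does not depend on $s_0$ or $s_1$.

Apply Lemma 4 with $i(h)=j$ in stratum $j$. Take $(2j-1)\lambda(h)=-s_j\gamma$ at the first $m$ times, and $(2j-1)\lambda(h)=\gamma$ at the last $n$. Give $U_j=1$ the prior odds
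$$q_j=\Lambda^{s_j/2}M^{-1/2}.$$
As $\varepsilon\to0$, its conditional odds $q'_j$ after $m$ observed treatments equal to $j$ tend to $\Lambda^{-s_j/2}M^{-1/2}$.

Starting from that history, let $\alpha_b$ be the probability, given $U_j=b$, that the last $n$ treatments all equal $j$. Then $\alpha_1/\alpha_0\to M$. The true mean averages $\alpha_b$ over the prior, whereas the g-formula averages it over the conditional law. Therefore
$$\frac{\theta_j}{\psi_j}=\frac{\alpha_0+q_j\alpha_1}{1+q_j}\cdot\frac{1+q'_j}{\alpha_0+q'_j\alpha_1}\longrightarrow\left(\frac{1+\sqrt{\Lambda M}}{\sqrt\Lambda+\sqrt M}\right)^{2s_j}=B_{m,n}^{s_j}.$$
Choose $\varepsilon$ small enough for all four pairs of signs, and take $c_1/c_0=c$.

The total dose equals $m-1+Y_K$. For this outcome, fix $\varepsilon$ as above. Then take $c_0$ and $c_1$ large, subject to $\psi_1/\psi_0=c$, so that the constant $m-1$ is negligible. ∎

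### B.3 Proof of Theorem 2(b) and (c)

Fix an admissible pair $P_0,P_1$ and an event $\mathcal E$ such that $d=P_1(\mathcal E)-P_0(\mathcal E)$ is close to $D_n$. Put
$$Y_K=1\{(A_m,\dots,A_{K-1})\in\mathcal E\}.$$
Given $w_0,w_1,\varepsilon\in(0,1)$, define the observed treatment law as follows.

- At time zero, $P(A_0=1)=\varepsilon$.
- At times $1\le t<m$, if all previous treatments equal $j$, then $A_t=j$ with probability $\varepsilon$.
- If the first $m$ treatments all equal $j$, the last $n$ have law $(1-w_j)P_0+w_jP_1$.
- All other propensities equal $1/2$.

Then $\psi_j=P_0(\mathcal E)+d\,w_j$. The initial run of ones contains $m_1=m$ treatments of probability $\varepsilon$, and the initial run of zeros contains $m_0=m-1$.

Fix signs $s_0,s_1$, and apply Lemma 4 to the first $m$ times. At the $m_j$ histories just counted, take $i(h)=j$ and $(2j-1)\lambda(h)=-s_j\gamma$. Take $\lambda(h)=0$ elsewhere.

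The log odds of $U_j=1$ at the end of run $j$ depend continuously on its prior log odds, and differ from them by at most $m\gamma$. They do not depend on the prior of the other bit. By the intermediate value theorem, we can choose the priors so that the final conditional probability of $U_j=1$ is exactly $w_j$, for both $j$.

After run $j$, draw the last $n$ treatments from $P_{U_j}$. After any other initial sequence, use fair coins. This model satisfies Assumption 2 and generates the specified observed law, whatever the signs.

Intervention does not change the law of $U_j$. Hence, by Lemma 4, as $\varepsilon\to0$,
$$\theta_j=P_0(\mathcal E)+d\,P(U_j=1)\longrightarrow P_0(\mathcal E)+d\,\operatorname{expit}(\operatorname{logit}w_j+s_jm_j\gamma).\tag{10}$$

For (b), take $s_1=1$, $s_0=-1$ and $\operatorname{logit}w_j=-s_jm_j\gamma/2$. Then (10) gives
$$\theta_1-\psi_1\to d\,\tau_m,\qquad\psi=-\tfrac d2(\tau_m+\tau_{m-1}),\qquad\theta\to\tfrac d2(\tau_m+\tau_{m-1}).$$
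Let $d\to D_n$. Exchanging the treatment labels shows that the bound for $j=0$ is also sharp.

For (c), take $w_0=w_1=1/2$, and compare $(s_1,s_0)=(1,-1)$ with $(s_1,s_0)=(-1,1)$. By (10), the two effects tend to
$$\pm\tfrac d2(\tau_{2m}+\tau_{2m-2}).$$
The two models have the same observed law and the same kernels $f$. They therefore also give the same law to any trial that assigns every treatment and does not record natural values. An estimator has the same distribution under both models, so under one of them its mean absolute error is at least half the distance between the effects.

Letting $\varepsilon\to0$ and $d\to D_n$ proves the first inequality. The second follows from $\tau_{2k}=2\tau_k/(1+\tau_k^2)$. ∎

*Proof of Corollary 2.1.* For the upper bound, apply (4) and (5) with $m=n=K$. For the lower bound, apply (4) to the two models from part (c), with $m=\lceil K/2\rceil$ and $n=\lfloor K/2\rfloor$. In both cases, use that $\tanh x$ is within constant factors of $\min(1,x)$. ∎

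## Appendix C. Proof of Theorem 3

Positivity makes $Q_j$ absolutely continuous with respect to the observed law, so $\psi$ and $S$ do not depend on the versions of the kernels.

**A bias identity.** Fix a model. For a history that follows $g_j$, put
$$W_t(u)=\prod_{s<t,\ s\text{ triggered}}\frac{p(j\mid H_s)}{\pi(j\mid H_s,u)}.$$
By (7), the joint law of $(H_t,U)$ under $g_j$ is $W_t(u)\,\nu_h(du)\,Q_j(dh)$.

Along the true process under $g_j$, write $R-G_j(H_0)$ as a sum of successive increments of $G_j$. Covariate steps and triggered steps have conditional mean zero. A free step has conditional mean $\{\pi(1\mid H_t,U)-p(1\mid H_t)\}\Delta_j(H_t)$. Since $p(1\mid h)$ is the $\nu_h$-mean of $\pi(1\mid h,\cdot)$, we obtain
$$\theta_j-\psi_j=E_{Q_j}\Big[\sum_{t\text{ free}}C_t\,\Delta_j(H_t)\Big],\qquad C_t=\operatorname{Cov}_{\nu_{H_t}}\{W_t(U),\pi(1\mid H_t,U)\}.\tag{11}$$

**Elementary estimates.** At each history, the logits of $p(1\mid h)$ and of all the $\pi(1\mid h,u)$ lie in one interval of length $\gamma$. As functions of $z=\operatorname{logit}q$, each of $\log q$, $\log(1-q)$ and $\log\{q(1-q)\}$ is 1-Lipschitz. Throughout that interval, therefore, $q$, $1-q$ and $q(1-q)$ are within a factor $\Gamma$ of their values at $q=p(1\mid h)$. In particular,
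$$\Gamma^{-t}\le W_t\le\Gamma^t.$$

Suppose that the logits at $u$ and $u'$ differ by $\ell\in[0,\gamma]$ in absolute value. The mean value theorem shows that, up to factors in $[\Gamma^{-1},\Gamma]$,
$$|\pi(1\mid h,u)-\pi(1\mid h,u')|\quad\text{equals}\quad\ell\,p(0\mid h)\,p(1\mid h),\tag{12}$$
$$|\log\pi(j\mid h,u)-\log\pi(j\mid h,u')|\quad\text{equals}\quad\ell\,p(1-j\mid h).\tag{13}$$

**Upper bound.** By (13), the range of $W_t$ has length at most $\Gamma^{t+1}\gamma N_{j,t}$. By (12), the range of $\pi(1\mid H_t,\cdot)$ has length at most $\Gamma\gamma\,p(0\mid H_t)p(1\mid H_t)$. The absolute value of a covariance is at most one quarter of the product of the lengths of the two ranges. Thus
$$|C_t|\le\tfrac14\Gamma^{t+2}\gamma^2N_{j,t}\,p(0\mid H_t)\,p(1\mid H_t).$$
Since $t+2\le2K$, identity (11) gives $|\theta-\psi|\le\Gamma^{2K}\gamma^2S/4$ in every model.

**Lower bound.** Apply Lemma 4 with a single active bit, which is fair and which we now call $U$. Choose $\lambda$ as follows.

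- At triggered histories, put $\lambda(h)=\gamma$.
- At free histories following a triggered time, put $\lambda(h)=-\gamma\operatorname{sign}\Delta_j(h)$, where $j$ is the treatment received at the first triggered time.
- At all other histories, put $\lambda(h)=0$.

Terms of (11) before the first triggered time vanish, as do the corresponding terms of $S$. Consider a later term with $\Delta_j(H_t)\ne0$.

Every factor of $W_t(u)$ decreases in $u$ if $j=1$, and increases in $u$ if $j=0$. Hence $C_t$ has the sign of $(1-2j)\lambda(H_t)$. The contribution $(2j-1)C_t\Delta_j(H_t)$ to $\theta-\psi$ is therefore positive.

Because all the factors move in the same direction, (13) gives
$$|W_t(1)-W_t(0)|\ge\Gamma^{-t-1}\gamma N_{j,t}.$$
The conditional log odds of $U$ are at most $t\gamma$ in absolute value, so its conditional variance is at least $\Gamma^{-t}/4$. For a binary $U$, the covariance $C_t$ is this variance times the increments of the two functions. Together with (12), this gives
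$$|C_t|\ge\tfrac14\Gamma^{-2t-2}\gamma^2N_{j,t}\,p(0\mid H_t)\,p(1\mid H_t).$$
Since $t\le K-1$, summing yields $\theta-\psi\ge\Gamma^{-2K}\gamma^2S/4$. Reversing the sign of $\lambda$ at the free histories gives a model with $\psi-\theta\ge\Gamma^{-2K}\gamma^2S/4$. ∎
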